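# Differential Privacy from Low-Recourse Dynamic Algorithms: A Black-Box Reduction, a Converse, and Accurate Counts for All Locally Adjustable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an amortized analysis can serve as a privacy proof. Suppose that a deterministic algorithm solves a graph problem under edge insertions and deletions by maintaining one of $c$ labels at each of $n$ nodes, and that it changes an amortized $r$ labels per update. Then an $\varepsilon$-edge differentially private mechanism with $\varepsilon=2r\log_2(4nc/\beta)$ solves the same problem with probability $1-\beta$, with no loss in solution quality. The reduction is black-box, and it extends to any connected space of data sets when changes are measured in bits. It works in the central model and is not claimed to be efficient. For finite problems we also prove an equivalence. Up to constant factors and a slack of $O(\log(1/\beta)/\varepsilon)$ changes to the input, pure $\varepsilon$-differential privacy is achievable exactly when some batch-dynamic algorithm can undo its changes with an amortized $\varepsilon$ bits per update.

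We then give a general utility theorem for the locally adjustable algorithms of Dhulipala et al. (FOCS 2022). Any such algorithm with $K$ phases can be run under pure edge privacy so that, with high probability, every count it uses has relative error $\eta$ and additive error $O(\log n\log(nK)/(\eta\varepsilon))$. This is optimal over a wide range of parameters with $K\ge n$. For algorithms without global counts, a separate amortization argument gives a polynomial-time protocol under pure *local* edge privacy. It uses no extra rounds and has additive error $O(\log^3n\log(nK)/(\eta^2\varepsilon))$. The original framework has no relative error, but its additive error is linear in $K$.

## 1 Introduction

A dynamic algorithm with low *recourse* seldom changes its output as its input evolves. A differentially private (DP) algorithm [DMNS06] has nearly the same output distribution on neighboring inputs. Both properties express stability, but the first looks much weaker. Recourse bounds are amortized, so one update may change the whole output. The output may depend on the order of all past updates. The algorithm may also be deterministic and may consult a complete copy of the data.

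Nevertheless, Dhulipala, Liu, Raskhodnikova, Shi, Shun, and Yu [DLRSSY22] obtained private algorithms for $k$-core decomposition, low out-degree ordering, and densest subgraphs by adapting a dynamic data structure. They suggested that other dynamic algorithms might be adapted too. They also defined *locally adjustable* algorithms, in which nodes repeatedly count the neighbors that satisfy a condition, and made these private by adding noise proportional to the number of phases. They asked whether this framework has a general utility guarantee, and whether its error must depend on the number of phases.

We prove that, in the central model, the connection with dynamic algorithms is a general theorem. Every deterministic fully dynamic algorithm yields a pure DP mechanism for the same problem, and the privacy parameter is proportional to the amortized number of bits needed to report its output changes. The mechanism need not be efficient. It is useful when the output changes by much less than one bit per update, which can happen when the problem allows additive slack.

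As an application, we address the two questions about locally adjustable algorithms. No guarantee on outputs can hold for all of them, since one such algorithm outputs the parity of each degree. We therefore bound the error of every count that the algorithm uses. If a small relative error is allowed, the additive error in the central model needs to grow only logarithmically with the number of phases, and this growth is necessary. We obtain the same dependence on the number of phases, efficiently, in the local model. For polynomially many phases, the number of phases disappears from both bounds.

**Outline.** Section 2 contains definitions, and Section 3 states the results and the ideas behind them. Section 4 proves the reduction and its converse. Sections 5 and 6 treat locally adjustable algorithms in the central and local models. The appendices discuss the hypotheses of the reduction.

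**Related Works.**

*Privacy and dynamic algorithms.* Privacy has been used to protect streaming and dynamic algorithms against adaptive adversaries [HKMMS20, BKMNSS22]. We know of no earlier general reduction in the opposite direction. Measuring the communication needed to maintain an answer is familiar from online tracking [YZ12]. Charging a computation for the information it erases goes back to Landauer [Lan61] and Bennett [Ben73].

*General transformations.* Our mechanism is an exponential mechanism [MT07]. Its score resembles inverse sensitivity [AD20], which underlies the reductions from privacy to robust statistics [HKMN23, AUZ23]. It also resembles the work functions of online algorithms [BLS92]. The closest construction is that of Fitzsimons [Fit26], who weights multiplicative-weights transcripts by a distance-penalized likelihood to prove the square-root rate for pure DP query release conjectured in [NU21]. His analysis is specific to those transcripts. Zou [Zou26] attains the same rate in polynomial time by perturbing the input.

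*Many phases and relative error.* The multidimensional AboveThreshold mechanism [DHLLSZ25] removes the dependence on the number of phases when each node crosses its threshold once, as in peeling. Our theorems allow nodes to change state arbitrarily often. Building on private multiplicative weights [HR10], Ghazi et al. [GGK+25] answer a fixed family of queries with relative error. Their additive error is polylogarithmic under approximate DP, and grows as the square root of the data size under pure DP. Nikolov and Tang [NT26] answer adaptive queries with additive error competitive with factorization mechanisms.

## 2 Preliminaries

We write $\log$ for $\log_2$. Graphs $G=(V,E)$ are simple and undirected, with $V=[n]$ and $n\ge3$. *With high probability* (whp) means with probability at least $1-n^{-C}$, for any fixed constant $C$. Throughout, $\beta\in(0,1/2]$ is a failure probability and $\lambda=\log(2/\beta)$.

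### 2.1 Differential Privacy

A *data space* is a set $\mathcal X$ with a symmetric neighbor relation that makes it connected. Let $d$ be its shortest-path metric, and fix an initial data set $x_0$. For edge privacy, $\mathcal X$ consists of all graphs on $V$, neighbors differ in one edge, and $x_0$ is the empty graph. A *problem* $R$ assigns to each $x\in\mathcal X$ a set $R(x)\subseteq\mathcal Y$ of valid outputs. It is *finite* if $\mathcal X$ and $\mathcal Y$ are finite.

A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(x)\in S]\le e^\varepsilon\Pr[\mathcal M(x')\in S]$ for all neighbors $x,x'$ and all events $S$. In a local protocol, nodes post messages on a public board in rounds. Each message depends only on the board and on the sender's adjacency list and random coins. The protocol is *$\varepsilon$-locally edge differentially private* ($\varepsilon$-LEDP) if its whole transcript is $\varepsilon$-edge DP.

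### 2.2 Dynamic Algorithms

A *history* is a walk $\omega=(x_0,\dots,x_t)$ in $\mathcal X$. We write $|\omega|=t$ and $\mathrm{end}(\omega)=x_t$. Dynamic algorithms may use unlimited time and hidden memory.

**Definition 2.1 (Rate).** A deterministic *dynamic algorithm* for $R$ assigns to each history $\omega$ a *log* $\sigma(\omega)$, which is a finite sequence of messages from a fixed prefix-free set of binary strings. Extending the history only appends to the log, and a fixed decoder satisfies $\mathrm{out}(\sigma(\omega))\in R(\mathrm{end}(\omega))$. A message $m$ costs $|m|+\lambda$. The algorithm has *rate* $\rho$ if, for some finite $B$,
$$\mathrm{cost}(\sigma(\omega))\le B+\rho|\omega|\qquad\text{for every history }\omega .$$

The next definition charges for reversing a change instead of describing it. A *batch history* is any sequence $\omega=(x_0,\dots,x_t)$ of data sets, and its size is $|\omega|=\sum_i d(x_{i-1},x_i)$.

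**Definition 2.2 (Undo Rate).** A deterministic *batch-dynamic algorithm* for $R$ assigns to each batch history a *visible state* $s(\omega)$ from a finite set, with $\mathrm{out}(s(\omega))\in R(\mathrm{end}(\omega))$. When a batch leading to $x$ changes the state from $s$ to $s'$, the algorithm writes a record $m$ from a fixed prefix-free set. The record must satisfy $s=\mathrm{undo}(x,s',m)$ for a fixed function $\mathrm{undo}$, and it costs $|m|+\lambda$. Let $\mathrm{cost}(\omega)$ be the total cost of the records. The algorithm has *undo rate* $\rho$ if, for some finite $B$, $\mathrm{cost}(\omega)\le B+\rho|\omega|$ for all $\omega$.

### 2.3 Counting Algorithms

A *query* is a set $q$ of node pairs, and its value is $G(q)=|E\cap q|$. For a vector $h$ we write $h(q)=\sum_{z\in q}h_z$. A *counting algorithm* accesses $G$ only through at most $k$ adaptively chosen queries, and is defined for all integer answers. If it is randomized, we fix its coins in advance. It is *local* if each query consists of pairs containing one specified node. It uses $K$ *batches* if its queries come in $K$ groups, each determined by the answers to earlier groups.

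**Definition 2.3 (Faithful Execution).** An execution of a counting algorithm is *$(\eta,\zeta)$-faithful* to $G$ if the answer to each of its queries $q$ is within $\eta G(q)+\zeta$ of $G(q)$.

In a locally adjustable algorithm [DLRSSY22], nodes and edges start in default states. In each phase, a node updates its state, and decides whether to stop, using the numbers of neighbors and incident edges whose states satisfy given conditions. An edge updates its state using values determined by the states of its endpoints. We can apply the edge rule to every pair of nodes, whether or not it is an edge, so all states are functions of earlier counts.

Hence a locally adjustable algorithm with $K$ phases is a counting algorithm with $k=O(nK)$ queries and $O(K)$ batches. It is local unless it uses the global stopping rule, which the local framework of [DLRSSY22] also excludes. That framework produces $(0,O(K\log(nK)/\varepsilon))$-faithful executions whp.

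## 3 Our Contributions and Technical Overview

Our main result applies to every problem on every data space.

**Theorem 3.1 (Privacy from Dynamic Algorithms).** *If $R$ has a deterministic dynamic algorithm of rate $\rho$, then there is a $2\rho$-DP mechanism that, on every input $x$, outputs an element of $R(x)$ with probability at least $1-\beta$.*

The constant $B$ does not appear in the conclusion, so arbitrarily expensive preprocessing and arbitrarily large bursts of changes are allowed.

**Corollary 3.2 (Privacy from Recourse).** *Suppose that a deterministic algorithm maintains a valid labeling $V\to[c]$ under edge insertions and deletions, starting from the empty graph, and makes at most $B+rt$ label changes in the first $t$ updates. Then an $\varepsilon$-edge DP mechanism with $\varepsilon=2r\log(4nc/\beta)$ outputs a valid labeling with probability at least $1-\beta$.*

For a simple illustration, maintain a coloring with $c\le n$ colors, and recolor a node whenever this removes at least $\alpha$ monochromatic edges. Each update creates at most one such edge, so $r=1/\alpha$. We obtain a private coloring in which every node $v$ shares its color with at most $\deg(v)/c+O(\log(n/\beta)/\varepsilon)$ neighbors. Here the potential function could also be used directly as the score of an exponential mechanism. Theorem 3.1 needs no potential function and no structure on the moves.

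The mechanism samples an entire log. Each log is penalized by the length of the shortest history that produces it and then walks to the true input, and this penalty has sensitivity one. On its own, the penalty favors short logs that describe some other data set. We therefore *reward* each message by a factor $1/\beta$. An outdated log is then outweighed by the longer log obtained by letting the algorithm catch up with the true input. The rewards could make the total weight infinite, and the amortized bound is exactly what rules this out.

Appendix A extends the theorem, on finite data spaces, to randomized algorithms that work against adaptive adversaries. Appendix B shows that it fails for oblivious adversaries and for insertion-only algorithms. With undo rate in place of rate, the connection becomes an equivalence. Let $R^\Delta(x)=\bigcup_{d(x,x')\le\Delta}R(x')$.

**Theorem 3.3 (Characterization of Pure DP).** *Let $R$ be a finite problem.*

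1. *If $R$ has a batch-dynamic algorithm of undo rate $\rho$, then a $2\rho$-DP mechanism solves $R$ with probability at least $1-\beta$ on every input.*
2. *If an $\varepsilon$-DP mechanism solves $R$ with probability at least $1/2$ on every input, then $R^\Delta$ has a batch-dynamic algorithm of undo rate $8\varepsilon$, where $\Delta=\lceil\lambda/\varepsilon\rceil$.*

Next we apply Theorem 3.1 to counting algorithms.

**Theorem 3.4 ($\varepsilon$-Edge DP Simulation).** *Let $\varepsilon\in(0,1]$. For every counting algorithm with at most $k$ queries, there is an $\varepsilon$-edge DP mechanism that outputs an execution in which, with probability at least $1-\beta$, every query $q$ is answered with error at most*
$$14\sqrt{\Lambda\,G(q)}+9\Lambda,\qquad\text{where }\Lambda=O\!\left(\frac{\log n\,\log(nk/\beta)}{\varepsilon}\right).$$
*Such an execution is $(\eta,58\Lambda/\eta)$-faithful for all $\eta\in(0,1]$ at once.*

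The dynamic algorithm behind this theorem maintains a fractional graph and runs the counting algorithm on it. If some query in that run has the wrong value, it reports the query's index and corrects the fractional graph. The correction may change all subsequent queries, but this does not affect the amortized analysis. For a fixed list of queries, the bound has the square-root form established in [Fit26, Zou26].

A packing argument in the style of [Har11, GGK+25] shows that the bound is tight.

**Theorem 3.5 (Optimality).** *Let $n$ be sufficiently large, $\varepsilon\in[n^{-1/10},1]$, $\eta\in[n^{-1/10},1/10]$, and $n\le K\le\exp(n^{1/10})$. There is a locally adjustable algorithm with $K+1$ phases for which any $\varepsilon$-edge DP mechanism that outputs an $(\eta,\zeta)$-faithful execution with probability at least $1/2$ on every graph has $\zeta=\Omega(\log n\log K/(\eta\varepsilon))$.*

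Taking $\eta=n^{-1/10}$ shows that some relative error is necessary for polylogarithmic additive error.

The mechanisms above are central, and we make no claim about their running time. Our last result is local and efficient, at the cost of a factor $O(\log^2n/\eta)$ in the additive error.

**Theorem 3.6 ($\varepsilon$-LEDP Simulation).** *Let $\varepsilon,\eta\in[1/n,1]$. For every local counting algorithm with at most $k$ queries in $K$ batches, there is a $K$-round $\varepsilon$-LEDP protocol that whp outputs an $(\eta,\zeta)$-faithful execution with*
$$\zeta=O\!\left(\frac{\log^3n\,\log(nk)}{\eta^2\varepsilon}\right).$$
*Each query costs one $O(\log n)$-bit message, and the nodes use $\mathrm{poly}(n,k)$ arithmetic operations and noise samples.*

Here each node maintains a fractional version of its adjacency list. An amortized analysis shows that an average neighbor is involved in few corrections. A level structure turns this into a worst-case bound for every neighbor. Finally, a perturbation of the input that is almost always zero pays for all the tests that trigger no correction.

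## 4 Differential Privacy from Dynamic Algorithms

### 4.1 Detailed Mechanism

Fix a dynamic algorithm of rate $\rho$. Let $\Sigma$ be the countable set of logs that it produces on some history, and let $\#\sigma$ be the number of messages in $\sigma$. For $x\in\mathcal X$ and $\sigma\in\Sigma$, define
$$\ell_x(\sigma)=\min\{\,|\omega|+d(\mathrm{end}(\omega),x)\;:\;\sigma(\omega)=\sigma\,\},\qquad W_x(\sigma)=\beta^{-\#\sigma}\,2^{-\rho\,\ell_x(\sigma)}.$$
On input $x$, the mechanism samples $\sigma\in\Sigma$ with probability proportional to $W_x(\sigma)$ and returns $\mathrm{out}(\sigma)$.

**Lemma 4.1.** *The total weight $Z_x=\sum_{\sigma\in\Sigma}W_x(\sigma)$ is positive and finite.*

*Proof.* All weights are positive. Let $\sigma=(m_1,\dots,m_j)$, and let $\omega$ attain the minimum in $\ell_x(\sigma)$. Then
$$\rho\,\ell_x(\sigma)\ge\rho|\omega|\ge\sum_i|m_i|+j\lambda-B .$$
Since $2^{-\lambda}=\beta/2$, we get $W_x(\sigma)\le2^{B}2^{-j}\prod_i2^{-|m_i|}$. By Kraft's inequality, the logs with $j$ messages have total weight at most $2^{B-j}$. Hence $Z_x\le2^{B+1}$. ∎

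### 4.2 Privacy Guarantees

**Lemma 4.2.** *The mechanism is $2\rho$-DP.*

*Proof.* For neighbors $x,x'$, the triangle inequality gives $|\ell_x(\sigma)-\ell_{x'}(\sigma)|\le1$. Each weight, and therefore the total weight, changes by a factor of at most $2^\rho$. So each probability changes by a factor of at most $2^{2\rho}\le e^{2\rho}$. ∎

### 4.3 Accuracy Guarantees

Fix $x$. Call a log *current* if some history ending at $x$ produces it, and *stale* otherwise. A current log decodes to an element of $R(x)$.

**Lemma 4.3.** *The sampled log is stale with probability at most $\beta$.*

*Proof.* Let $\sigma$ be stale, and let $\omega$ attain the minimum in $\ell_x(\sigma)$. Extend $\omega$ by a shortest walk to $x$. The resulting history $\omega'$ has length $\ell_x(\sigma)$.

Its log $\sigma'=\sigma(\omega')$ is current and has $\sigma$ as a prefix. Since $\sigma$ is stale, $\sigma'$ has $i\ge1$ additional messages. Moreover, $\ell_x(\sigma')\le|\omega'|=\ell_x(\sigma)$. Therefore
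$$W_x(\sigma)\le\beta^{\,i}\,W_x(\sigma').$$
The pair $(\sigma',i)$ determines $\sigma$, by deleting the last $i$ messages. Summing over stale logs gives
$$\sum_{\sigma\text{ stale}}W_x(\sigma)\le\sum_{i\ge1}\beta^i\sum_{\sigma'\text{ current}}W_x(\sigma')=\frac{\beta}{1-\beta}\sum_{\sigma'\text{ current}}W_x(\sigma').$$
These sums are finite by Lemma 4.1, so the stale logs have total weight at most $\beta Z_x$. ∎

Lemmas 4.1–4.3 prove Theorem 3.1. For Corollary 3.2, let the decoder start from the algorithm's labeling of the empty graph, and encode each label change in $\lceil\log(nc)\rceil$ bits. Each message costs at most $\log(4nc/\beta)$, so the rate is at most $r\log(4nc/\beta)$.

### 4.4 Undo Rate and the Converse

*Proof of Theorem 3.3, part 1.* For each reachable visible state $s$, define
$$\Phi_x(s)=\inf\{\,\rho|\omega|+\rho\,d(\mathrm{end}(\omega),x)-\mathrm{cost}(\omega)\;:\;s(\omega)=s\,\}.$$
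This is a finite number, at least $-B$, and it changes by at most $\rho$ between neighboring inputs. Sample $s$ with probability proportional to $2^{-\Phi_x(s)}$ and return $\mathrm{out}(s)$. There are finitely many states, so this is well defined. It is $2\rho$-DP as in Lemma 4.2.

Suppose that $\mathrm{out}(s)\notin R(x)$. Choose $\omega$ within $1$ of the infimum, and append one batch leading to $x$. The algorithm must move to a different state $s'$ and write a record $m$. The extended history shows that $\Phi_x(s')\le\Phi_x(s)+1-|m|-\lambda$. Since $2^{1-\lambda}=\beta$,
$$2^{-\Phi_x(s)}\le\beta\,2^{-|m|}\,2^{-\Phi_x(s')}.$$
The pair $(s',m)$ determines $s=\mathrm{undo}(x,s',m)$. Summing and applying Kraft's inequality shows that invalid states carry at most a $\beta$ fraction of the total weight. ∎

*Proof of Theorem 3.3, part 2.* Let $\mu_x(y)$ be the probability that the mechanism outputs $y$ on input $x$. By pure DP and connectivity, all the $\mu_x$ have the same support, and we restrict $\mathcal Y$ to it. Choose an integer $C$ with $C\mu_x(y)\ge1$ for all $x,y$. With $u$ ranging over positive integers, define
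$$A(x)=\{(y,u):y\in R(x),\ u\le C\mu_x(y)\},\qquad A_i(x)=\{(y,u):u\le e^{\varepsilon i\Delta}C\mu_x(y)\}.$$
Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we have $|A(x)|\ge C/4$. Also $|A_i(x)|\le e^{\varepsilon i\Delta}C$. So we can fix maps $f_{x,i}:A_i(x)\to A(x)$ whose fibers have size at most $\lceil4e^{\varepsilon i\Delta}\rceil$. By group privacy, $A(x')\subseteq A_i(x)$ whenever $d(x,x')\le i\Delta$.

The visible states are the elements of $\bigcup_xA(x)$, with $\mathrm{out}(y,u)=y$. The algorithm keeps a hidden checkpoint $x'$, initially $x_0$, and a visible state $s\in A(x')$. After a batch leading to $x$, let $j=d(x',x)$.

- If $j\le\Delta$, it does nothing. Its output lies in $R(x')\subseteq R^\Delta(x)$.
- If $j>\Delta$, it sets $i=\lceil j/\Delta\rceil$, replaces $s$ by $f_{x,i}(s)$, and moves the checkpoint to $x$. The record consists of $i$ in unary, followed by the position of $s$ in its fiber, written with a number of bits determined by $i$.

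These records are prefix-free, and together with $x$ and the new state they determine the old state. Since $i\le2j/\Delta$, $j>\Delta\ge\lambda/\varepsilon$, and $\lambda\ge2$, a record costs at most
$$i+(2\varepsilon i\Delta+4)+\lambda\le j\left(4\varepsilon+\frac{6+\lambda}{\Delta}\right)\le8\varepsilon j .$$
By the triangle inequality, the values of $j$ at checkpoint moves sum to at most $|\omega|$. ∎

## 5 $\varepsilon$-Edge DP Simulation of Counting Algorithms

We prove Theorem 3.4 by giving a deterministic, non-private dynamic algorithm. It uses multiplicative updates as in [HR10]. The weights are kept away from zero, as is usual when tracking a moving target [HW01].

### 5.1 Detailed Algorithm

Let $\mathcal A$ be the counting algorithm and let $N=\binom n2$. The output is a vector $h\in[1/N,1]^N$ indexed by node pairs, with all entries initially $1/N$. Let $\mathcal A(h)$ be the execution in which each query $q$ is answered by $h(q)$, rounded to the nearest integer.

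Let $\Theta=\{2^{-i}:0\le i\le\lceil\log N\rceil\}$. A *move* is specified by the index of a query $q$ in $\mathcal A(h)$, a sign, and a step $\theta\in\Theta$. It multiplies $h_z$ by $e^{\pm\theta}$ for all $z\in q$ and then truncates the entries to $[1/N,1]$. The decoder knows $h$ and can compute $\mathcal A(h)$. So a move can be sent as a message of $p=\lceil\log(2k|\Theta|)\rceil$ bits. Define
$$\Psi(G,h)=\sum_zh_z+\sum_{z\in E}\ln\frac1{h_z},\qquad\Lambda=\frac{2(p+\lambda)\ln N}{\varepsilon}\ge1 .$$
At the start and after each update, the algorithm repeatedly applies the first move, in a fixed order, that lowers $\Psi$ by at least $\Lambda$. When no such move exists, we call $h$ *stable* for $G$.

### 5.2 Privacy Guarantees

**Lemma 5.1.** *There is an $\varepsilon$-edge DP mechanism that outputs a vector stable for $G$ with probability at least $1-\beta$.*

*Proof.* The potential $\Psi$ is nonnegative and starts at $1$. An edge update raises it by at most $\ln N$. So $t$ updates cause at most $(1+t\ln N)/\Lambda$ moves, each of cost $p+\lambda$. The algorithm therefore maintains a stable vector at rate $\varepsilon/2$, and Theorem 3.1 applies. ∎

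The mechanism of Theorem 3.4 outputs $\mathcal A(h)$, which is a post-processing of $h$.

### 5.3 Approximation Analysis

**Lemma 5.2.** *If $h$ is stable for $G$, then $|h(q)-G(q)|\le2\theta G(q)+6\Lambda/\theta$ for every query $q$ of $\mathcal A(h)$ and every $\theta\in\Theta$.*

*Proof.* Write $g=G(q)$ and $H=h(q)$. Before truncation, the upward move lowers $\Psi$ by
$$\theta g-(e^\theta-1)H\ge\theta g-\theta e^\theta H.$$
Truncation at $1$ does not raise $\Psi$, because $t$ and $t-\ln t$ are increasing on $[1,\infty)$. Stability thus gives
$$H>e^{-\theta}(g-\Lambda/\theta)\ge g-\theta g-\Lambda/\theta .$$

Before truncation, the downward move lowers $\Psi$ by
$$(1-e^{-\theta})H-\theta g\ge\theta e^{-\theta}H-\theta g.$$
Truncation at $1/N$ raises each entry by at most $\theta/N$, so it raises $\Psi$ by at most $\theta$. Using stability, $e^\theta\le1+2\theta\le3$, and $1\le\Lambda/\theta$, we get
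$$H<e^\theta(g+1+\Lambda/\theta)\le g+2\theta g+6\Lambda/\theta .\qquad∎$$

*Proof of Theorem 3.4.* Let $g=G(q)$. If $g\le\Lambda$, then $\theta=1$ gives error at most $8\Lambda$. Otherwise $\sqrt{\Lambda/g}\in[N^{-1/2},1)$, so some $\theta\in\Theta$ lies between $\frac12\sqrt{\Lambda/g}$ and $\sqrt{\Lambda/g}$. This choice gives error at most $14\sqrt{\Lambda g}$. Rounding adds at most $1/2\le\Lambda$. The last claim of the theorem follows from $14\sqrt{\Lambda g}\le\eta g+49\Lambda/\eta$. ∎

### 5.4 Optimality

*Proof of Theorem 3.5.* Set
$$m=\left\lfloor\frac{\ln K}{200\eta^2}\right\rfloor,\qquad w=\left\lfloor\frac{\ln n}{5\varepsilon}\right\rfloor,\qquad P=\lfloor\sqrt n\rfloor .$$
For large $n$, we have $\eta m\ge1$, $w\ge1$, and $mPw<n$. Choose disjoint blocks of $w$ nodes each, avoiding node $1$ and indexed by $[m]\times[P]$. For $u\in[P]^m$, let $G_u$ join node $1$ to all nodes in the blocks $(i,u_i)$. Each $G_u$ has $mw$ edges.

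At most $2^mP^{m/2}$ words lie within Hamming distance $m/2$ of a given word. So a greedy choice gives a code $\mathcal C\subseteq[P]^m$ with pairwise distances at least $m/2$ and $|\mathcal C|\ge(\sqrt P/2)^m$.

Form a random query $q$ that counts the neighbors of node $1$ in a union of blocks, each included independently with probability $1/2$. For codewords $u,u'$ at distance $D$, the difference $G_u(q)-G_{u'}(q)$ is distributed as $w(X-D)$, where $X\sim\mathrm{Bin}(2D,1/2)$. Let $t=\lceil4\eta m\rceil$, so that $t\le5\eta m\le D$. The standard entropy bound on binomial coefficients gives
$$\Pr[X=D+t]\ge\frac{e^{-2t^2/D}}{2D+1}\ge\frac{e^{-100\eta^2m}}{2m+1}\ge\frac{1}{(2m+1)\sqrt K}.$$

Draw $K$ such queries independently. The probability that some pair of codewords differs by less than $4\eta mw$ on all of them is at most $n^m\exp(-\sqrt K/(2m+1))$. This is below $1$ for large $n$, because $m\le K^{1/5}\ln K$ and $n\le K$. Fix $K$ queries that separate all pairs. A locally adjustable algorithm can ask them in $K+1$ phases: each node sets a bit in its state according to a fixed schedule, and node $1$ counts the neighbors whose bit is set.

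If $\zeta<\eta mw$, then no execution is faithful to two of the graphs $G_u$ with $u\in\mathcal C$. Group privacy with respect to the empty graph gives
$$1\ge\tfrac12|\mathcal C|\,e^{-\varepsilon mw}\ge\left(\frac{\sqrt P}{4n^{1/5}}\right)^m,$$
which is false for large $n$. Hence $\zeta\ge\eta mw=\Omega(\log n\log K/(\eta\varepsilon))$. ∎

## 6 $\varepsilon$-LEDP Simulation of Locally Adjustable Algorithms

We now prove Theorem 3.6. We charge an edge only for the positive threshold tests that involve it. This idea is due to Kaplan, Mansour, and Stemmer [KMS21] and Cohen and Lyu [CL23], whose guarantees are for approximate DP. Ghazi et al. [GGK+25] combine it with multiplicative weights and settle a constant fraction of the data at a time. Our levels are an online counterpart of their stages. Like Zou [Zou26], we perturb the input to obtain pure DP. Our perturbation is zero whp.

### 6.1 Detailed Algorithm

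Set
$$\theta=\frac\eta4,\quad L=\lfloor\log n\rfloor+1,\quad\tau=\left\lceil\frac{8\ln n}{\theta^2}\right\rceil,\quad M=L\tau,\quad\kappa=\frac\varepsilon{20},\quad\gamma=\frac{\beta}{4n^2},$$
$$b=\left\lceil\frac{M+\ln(6/(\gamma\kappa^2))}{\kappa}\right\rceil,\qquad T=2(kL+n^2M),\qquad a=b\ln\frac{4T}{\beta}.$$

We use two kinds of noise. Let $\phi(t)=1/(1+e^{-t})$. A *test noise* $\nu$ is logistic, with $\Pr[\nu\le t]=\phi(t/b)$. An *offset* $\xi$ is $0$ with probability $1-\gamma$. With probability $\gamma$, it is drawn from the geometric distribution $\pi(j)=(1-e^{-\kappa})e^{-\kappa j}$ on $j\ge0$.

We describe the procedure of one node $v$. Let $x\in\{0,1\}^V$ be the indicator vector of its neighborhood, and view its queries as subsets of $V$. For each $z\in V$, the node draws two independent secret offsets $\xi_z^+$ and $\xi_z^-$. It keeps a counter $\mathrm{hit}(z)$, initially $0$, and weights $h_{0,z},\dots,h_{L-1,z}$, initially $1/n$. The *level* of $z$ is $\lfloor\mathrm{hit}(z)/\tau\rfloor$.

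**Algorithm 1 (answering a query $q$ at node $v$).** For $j=0,\dots,L-1$ in order, do the following, using fresh noise $\nu$ in each test.

1. Let $Q$ be the set of elements of $q$ at level $j$. If $Q$ is empty, go to step 5.
2. *Up test.* If $x(Q)-\xi^+(Q)+\nu\ge e^{2\theta}h_j(Q)+a$, multiply $h_{j,z}$ by $e^\theta$ for all $z\in Q$ and go to step 4.
3. *Down test.* If $x(Q)+\xi^-(Q)+\nu\le e^{-2\theta}h_j(Q)-a$, multiply $h_{j,z}$ by $e^{-\theta}$ for all $z\in Q$ and go to step 4. Otherwise go to step 5.
4. Increment $\mathrm{hit}(z)$ for all $z\in Q$ and return to step 1.
5. Set $H_j=h_j(Q)$.

Release $\sum_jH_j$, rounded to the nearest integer in $[0,n]$.

A test is *positive* if its inequality holds. Elements at level $L$ are never tested. So in every run, each $z$ belongs to at most $M$ positive tests of node $v$. Each pass that performs a test either finishes a level or increments a counter. Hence all nodes together perform at most $T$ tests.

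### 6.2 LEDP Guarantees

An element may belong to a large number of negative tests. The next lemma shows that its offset pays for all of them. If these tests depend strongly on the element, then their outcomes are better explained by a large offset, and a geometric offset hides a unit shift.

**Lemma 6.1.** *Let $I$ and $J$ be disjoint finite sets with $|I|\le M$, and let $u_i$ be real numbers. Define*
$$F(y)=\prod_{i\in I}\phi\!\left(\frac{y+u_i}{b}\right)\prod_{i\in J}\phi\!\left(-\frac{y+u_i}{b}\right),\qquad\bar F(y)=\mathbb E\,F(y-\xi),$$
*where $\xi$ is an offset. Then $e^{-9\kappa}\le\bar F(1)/\bar F(0)\le e^\kappa$.*

*Proof.* We use the inequality
$$e^{-r}\phi(t)\le\phi(t-r)\le\phi(t)\qquad(r\ge0).\tag{1}$$
Write $F=F_IF_J$ for the two products. Then $F_I$ is nondecreasing and $F_J$ is nonincreasing. Since $M\le\kappa b$, (1) gives $F_I(y-j)\ge e^{-\kappa j}F_I(y)$ for $j\ge0$. Hence $F(y+1)\le e^\kappa F(y)$ for all $y$, which proves the upper bound.

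For the lower bound, write
$$\bar F(y)=(1-\gamma)F(y)+S_y,\qquad S_y=\gamma\sum_{j\ge0}\pi(j)F(y-j).$$
Since $\pi(j)=e^\kappa\pi(j+1)$, we have $S_0\le e^\kappa S_1$. Define
$$s(y)=\ln\frac{F_J(y-1)}{F_J(y)}=\frac1b\sum_{i\in J}\int_{y-1}^{y}\phi\!\left(\frac{t+u_i}{b}\right)dt .$$

*Case 1: $s(1)\le9\kappa$.* Then $F(0)\le e^{9\kappa}F(1)$, and so $\bar F(0)\le e^{9\kappa}\bar F(1)$.

*Case 2: $s(1)>9\kappa$.* By (1), $s(1-j)\ge e^{-j/b}s(1)\ge3\kappa$ for $j=1,\dots,b$. Summing over $j$ gives $F_J(-b)\ge e^{3\kappa b}F_J(0)$, and hence $F(-b)\ge e^{2\kappa b}F(0)$. Keeping only the term $j=b+1$ of $S_1$, we get
$$S_1\ge\gamma(1-e^{-\kappa})e^{-\kappa(b+1)}F(-b)\ge\frac{\gamma\kappa}{6}\,e^{\kappa b}F(0)\ge\frac{F(0)}{\kappa},$$
where the last step uses the choice of $b$. Therefore
$$\bar F(0)\le F(0)+S_0\le(\kappa+e^\kappa)S_1\le e^{2\kappa}\bar F(1).\qquad∎$$

**Lemma 6.2.** *The protocol is $\varepsilon$-LEDP, even if all test outcomes are published.*

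*Proof.* Fix the outcomes of all tests at all nodes. They determine every query, tested set, threshold, and answer. Their probability is a product over nodes. The factor of node $v$ is the expectation, over its offsets, of the product of the probabilities of its recorded outcomes.

Fix $z$, and condition on all offsets of $v$ other than $\xi_z^+$ and $\xi_z^-$. An up test containing $z$ is positive with probability $\phi((y+u)/b)$, where $y=x_z-\xi_z^+$ and $u$ is a constant. The same holds for a down test with $y=1-x_z-\xi_z^-$. The two offsets are independent. So the conditional factor of $v$ has the form
$$C\,\bar F^+(x_z)\,\bar F^-(1-x_z),$$
where $C$ does not depend on $x_z$, and $F^+$ and $F^-$ satisfy the hypotheses of Lemma 6.1.

Flipping $x_z$ changes this expression by a factor of at most $e^{10\kappa}=e^{\varepsilon/2}$ in either direction. Averaging over the other offsets preserves this bound. Changing one edge flips one coordinate at each of two nodes, so the probability of the transcript changes by a factor of at most $e^\varepsilon$. ∎

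Our nodes keep their offsets between rounds. To fit the formulation with memoryless local randomizers in [DLRSSY22], a node can instead redraw them in each round, conditioned on its adjacency list and the published outcomes. This leaves the distribution of the transcript unchanged. Our running-time bound is for the version that keeps the offsets.

### 6.3 Approximation Guarantees

Let $\mathcal E$ be the event that all offsets are zero and all test noises have absolute value at most $a$. It fails with probability at most $2n^2\gamma+2Te^{-a/b}=\beta$.

**Lemma 6.3.** *On $\mathcal E$, no neighbor of $v$ reaches level $L$ at node $v$.*

*Proof.* Let $D_j$ be the number of neighbors of $v$ that ever reach level $j$. For $j<L$, consider the potential
$$\Psi_j=\sum_z\left(h_{j,z}-x_z\ln h_{j,z}\right).$$
Every term is nonnegative. Only the terms of elements that reach level $j$ ever change, and these initially sum to at most $1+D_j\ln n$. So the total decrease of $\Psi_j$ is at most $1+D_j\ln n$.

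Consider a positive test at level $j$, with $g=x(Q)$ and $H=h_j(Q)$ before the update. For an up test, $\mathcal E$ implies $g\ge e^{2\theta}H$, so $\Psi_j$ decreases by
$$\theta g-(e^\theta-1)H\ge\theta g(1-e^{-\theta})\ge\theta^2g/2 .$$
For a down test, $\mathcal E$ implies $H\ge e^{2\theta}g$, so $\Psi_j$ decreases by
$$(1-e^{-\theta})H-\theta g\ge\theta g(e^\theta-1)\ge\theta^2g .$$

Each neighbor that reaches level $j+1$ contributes to $g$ in $\tau$ of these tests. If $D_j\ge1$, it follows that
$$\tau D_{j+1}\le\frac{2(1+D_j\ln n)}{\theta^2}\le\frac{4D_j\ln n}{\theta^2}\le\frac{\tau D_j}{2}.$$
If $D_j=0$, then $D_{j+1}=0$. Hence $D_L\le n/2^L<1$. ∎

**Lemma 6.4.** *On $\mathcal E$, the execution is $(\eta,\,4La+1)$-faithful.*

*Proof.* Fix a query $q$, and let $Q_j$ be the set used in step 5 at level $j$. After that step, only elements at higher levels move. So the sets $Q_j$ are disjoint, and they cover all elements of $q$ that finish below level $L$. By Lemma 6.3, $\sum_jx(Q_j)=x(q)$.

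Either $Q_j$ is empty or both of its last tests were negative. In both cases,
$$e^{-2\theta}H_j-2a\le x(Q_j)\le e^{2\theta}H_j+2a .$$
Since $e^{2\theta}\le1+\eta\le2$ and $e^{-2\theta}\ge1-\eta$, we get $|H_j-x(Q_j)|\le\eta\,x(Q_j)+4a$. Summing over the $L$ levels and rounding proves the lemma. ∎

For $\beta=n^{-C}$ and $\varepsilon,\eta\ge1/n$, we have $b=O(\log^2n/(\eta^2\varepsilon))$ and $\ln(4T/\beta)=O(\log(nk))$. So $4La+1$ is within the bound of Theorem 3.6.

### 6.4 Complexity Measures

A node runs Algorithm 1 without interaction, so each batch of queries takes one round. Each answer is an integer in $[0,n]$. There are at most $T=\mathrm{poly}(n,k)$ tests, each using $O(n)$ arithmetic operations and one noise sample. Together with Lemmas 6.2 and 6.4, this proves Theorem 3.6.

## Appendix A: Randomized Dynamic Algorithms

The following argument is the usual derandomization against adaptive adversaries [BBKTW94].

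**Lemma A.1.** *Let $\mathcal X$ be finite with at least two elements, and let every data set be within distance $T$ of $x_0$. Fix a message set and a decoder. Suppose that, against every deterministic adversary who sees the log and makes $2T$ updates, a randomized algorithm has positive probability of keeping all outputs valid at total cost at most $C$. Then there is a deterministic dynamic algorithm of rate $(2C+\lambda+1)/T$.*

*Proof.* Consider the game in which one player chooses updates and the other appends messages. The second player wins if all outputs are valid and the total cost is at most $C$. This is a finite game of perfect information. A winning strategy for the first player would defeat the randomized algorithm with probability one. So the second player has a deterministic winning strategy.

Prefix every message with $0$, which at most doubles its cost, and add the message $1$ to reset the decoder. After every $T$ updates, reset, replay a shortest walk from $x_0$ to the current data set, and continue with the winning strategy. Each period uses at most $2T$ updates of the game and costs at most $2C+\lambda+1$. ∎

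## Appendix B: Oblivious Adversaries and Insertion-Only Algorithms

Consider the problem of outputting an edge of $G$ whenever $G$ has at least $n$ edges.

Under insertions alone, this needs only one output change. Against an oblivious adversary who makes $O(n^2)$ insertions and deletions, sample each pair with probability $10\ln n/n$, and output the first sampled pair that is present. All outputs are valid with probability $1-O(n^{-8})$, and the expected number of changes per update is $O(\log n/n)$.

Yet the problem has no useful private solution. Let $\mathcal M$ be $\varepsilon$-edge DP, and let $G$ contain each pair independently with probability $4/n$. For each pair $z$, we have $\Pr[\mathcal M(G)=z\mid z\in E]\le e^\varepsilon\Pr[\mathcal M(G)=z]$. Summing over $z$ gives $\Pr[\mathcal M(G)\in E]\le4e^\varepsilon/n$. The graph has at least $n$ edges with probability $1-o(1)$. So success probability $1/2$ requires $\varepsilon\ge\ln n-O(1)$.
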